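# The Relaxed Inertial Forward-Backward-Forward Method for Convex Minimization: Fréchet Differentiability, Large Inertia and the Exact Growth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed inertial forward-backward-forward method of Kesornprom and Cholamjiak for minimizing a sum $f+g$ of convex functions in a real Hilbert space. We keep its adaptive stepsize, with parameter $\mu\in(0,1)$, and replace the Lipschitz continuity of $\nabla f$ by a subgradient growth bound of order $\|x\|\exp(K\sqrt{\ln\|x\|})$, where $K<\sqrt{8\ln(1/\mu)}$. The set onto which the method projects must contain a minimizer and, in infinite dimensions, satisfy a qualification condition, which holds for the whole space. Under explicit conditions on the parameters, the iterates converge weakly for every continuous convex $f$ with this growth, and the limit is a minimizer if $f$ is Fréchet differentiable there. No uniform continuity of the gradient is needed. Without projection and relaxation, and for $\mu\le0.39$, every nonnegative inertial sequence with upper limit less than $1$ is admissible. Examples show that the constant $\sqrt{8\ln(1/\mu)}$ is exact and that Gâteaux differentiability is not enough.

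**Keywords.** Adaptive stepsize; Convex minimization; Forward-backward-forward method; Non-Lipschitz gradient; Weak convergence.

## 1. Introduction

Many models in imaging, signal recovery and learning minimize a data term plus a convex regularizer. The gradient of the data term often fails to be Lipschitz continuous, as happens for $\ell^p$ losses with $p\ne2$.

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R$ be convex and continuous, and let $g:H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. Put $F=f+g$ and $S=\operatorname{argmin}F$. We consider the problem

$$\text{find }x^*\in H\text{ such that }0\in\partial f(x^*)+\partial g(x^*).\tag{1.1}$$

When $\nabla f$ is $L$-Lipschitz continuous, (1.1) can be solved by the forward-backward-forward method of Tseng [1]:

$$y_n=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n)),\qquad x_{n+1}=y_n-\lambda(\nabla f(y_n)-\nabla f(x_n)),\qquad 0<\lambda<1/L.$$

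Boţ, Sedlmayer and Vuong [2] added inertia and relaxation, in the setting of monotone inclusions. For (1.1), their method reads

$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ x_{n+1}&=(1-\rho_n)w_n+\rho_n\big(y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n))\big),\\ \lambda_{n+1}&=\min\Big\{\lambda_n,\frac{\mu\|y_n-w_n\|}{\|\nabla f(y_n)-\nabla f(w_n)\|}\Big\}.\end{aligned}$$

A stepsize of this kind was used earlier by Yang and Liu [3]. For a Lipschitz operator, weak convergence is proved in [2] when $\theta_n\uparrow\theta<1$, $\rho_n\to\rho$ and

$$0<\rho<\frac2{1+\mu}\cdot\frac{(1-\theta)^2}{2\theta^2-\theta+1}.\tag{1.2}$$

For $\rho=1$, this forces $\theta<1/3$.

Kesornprom and Cholamjiak [4] appended a projection onto a closed convex set $\Omega$. Their Theorem 3.1 gives weak convergence to a point of $S$ if

$$\nabla f\text{ is Lipschitz continuous},\qquad\sum_{n}\theta_n<\infty,\qquad0<\liminf\rho_n\le\limsup\rho_n<1.\tag{1.3}$$

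Their proof also uses a minimizer in $\Omega$. Such a point must exist for the conclusion to hold, since the iterates lie in $\Omega$.

In [2, 4], Lipschitz continuity keeps $\lambda_n$ away from zero. Weaker assumptions have been treated with other stepsizes. In Hilbert spaces, the linesearch methods of Tseng [1], Bello Cruz and Nghia [5], and Salzo [6] need some form of uniform continuity of $\nabla f$. In finite dimensions, linesearch-free methods are available under local Lipschitz continuity [7, 8, 9], local Hölder continuity [10], or a generalized Lipschitz condition [11].

In this paper, we analyze the method of [4] when its stepsizes may tend to zero. We assume that $S\cap\Omega\neq\emptyset$ and that a subgradient selection $f'$ of $f$ satisfies

$$\|f'(x)\|\le M(1+\|x\|)\exp\Big(K\sqrt{\ln(1+\|x\|)}\Big)\quad\text{for all }x\in H\tag{$G_K$}$$

with constants $M,K\ge0$. If $H$ is infinite-dimensional and $f'$ is not Lipschitz on bounded sets, we also need a qualification condition on $\Omega$, which holds for $\Omega=H$. We obtain the following results.

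1. If $K<\sqrt{8\ln(1/\mu)}$ and the parameters satisfy condition (P1) or (P2) of Section 3, then the iterates converge weakly, even for nonsmooth $f$. The limit solves (1.1) if $f$ is Fréchet differentiable there (Theorem 3.1).
2. Condition (P1) contains the parameter conditions in (1.3) and, for $\Omega=H$, those in (1.2). Condition (P2) concerns $\Omega=H$. It allows any inertial sequence with $\limsup\theta_n<1$, for instance with $\rho_n=1$ and $\mu\le0.39$.
3. At $K=\sqrt{8\ln(1/\mu)}$, the method can diverge on $\mathbb R$ for every admissible choice of parameters (Theorem 4.1). If $f$ is only Gâteaux differentiable, it can converge to a point outside $S$ (Example 4.1).
4. Under (P1), a simple safeguard removes the growth condition (Theorem 3.2).

We do not treat inertial parameters tending to $1$, and we claim no convergence rates.

## 2. Basic Definitions and Lemmas

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$. Throughout, $\Omega\subset H$ is nonempty, closed and convex, and $P_\Omega$ is the projection onto $\Omega$. We fix a map $f':H\to H$ with $f'(x)\in\partial f(x)$ for all $x$. Thus $f'=\nabla f$ when $f$ is Gâteaux differentiable.

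**Definition 2.1.** The oscillation of $\partial f$ at $x$ is

$$\omega(x)=\inf_{r>0}\ \operatorname{diam}\bigcup_{\|y-x\|<r}\partial f(y).$$

**Lemma 2.1.** [12, 13] *The following statements hold.*

1. *$\|P_\Omega z-q\|^2\le\|z-q\|^2-\|P_\Omega z-z\|^2$ for $z\in H$ and $q\in\Omega$.*
2. *The map $\operatorname{prox}_{\lambda g}=(I+\lambda\partial g)^{-1}$ is nonexpansive. As $\lambda\downarrow0$, $\operatorname{prox}_{\lambda g}x$ converges strongly to the projection of $x$ onto the closure of $\operatorname{dom}g$.*
3. *$F$ is weakly lower semicontinuous and $\partial F=\partial f+\partial g$. If $\xi_n\in\partial g(x_n)$, $x_n\to x$ and $\xi_n\rightharpoonup\xi$, then $\xi\in\partial g(x)$. The same holds for $\partial f$.*
4. *$\partial f$ is monotone and locally bounded. If $f$ is Fréchet differentiable at $x$, then $\omega(x)=0$.*

**Lemma 2.2.** (Opial; see [12]) *Let $\Gamma\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for every $p\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

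We need a quantitative form of a lemma of Alvarez and Attouch [14].

**Lemma 2.3.** *Let $a_n,b_n,\zeta_n\ge0$ and $0\le\theta_n\le\bar\theta<1$ satisfy*

$$a_{n+1}-a_n\le\theta_n(a_n-a_{n-1})+\zeta_n-b_n\qquad(n\ge m).$$

*Then $(1-\bar\theta)a_n\le2a_m+\sum_{k=m}^{n-1}\zeta_k$ for $n\ge m$. If $\sum\zeta_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

*Proof.* Put $\pi_n=[a_n-a_{n-1}]_+$. Then $\pi_{n+1}\le\bar\theta\pi_n+\zeta_n$ and $\pi_m\le a_m$, so

$$(1-\bar\theta)\sum_{k=m+1}^n\pi_k\le a_m+\sum_{k=m}^{n-1}\zeta_k.$$

This gives the estimate. If $\sum\zeta_n<\infty$, then $\sum\pi_n<\infty$, so $\{a_n\}$ converges. Finally, sum the inequalities $b_n\le a_n-a_{n+1}+\pi_n+\zeta_n$. □

**Definition 2.2.** We call $\Omega$ *compatible* with $g$ if $\operatorname{dom}g\subset\Omega$, or if $Y=\bigcup_{t>0}t(\operatorname{dom}g-\Omega)$ is a closed linear subspace.

The second alternative is the Attouch–Brézis condition; see [12]. It holds if $g$ is finite everywhere or if $\operatorname{dom}g$ meets the interior of $\Omega$. The next proof uses the classical Baire category argument associated with it.

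**Lemma 2.4.** *Let $\Omega$ be compatible with $g$, and let $\{y_n\}\subset\operatorname{dom}g$ be bounded with $\operatorname{dist}(y_n,\Omega)\to0$. Then there are a constant $k$ and points $q_n\in\Omega$ such that $\|q_n-y_n\|\to0$ and $F(q_n)\le\max\{F(y_n),k\}$.*

*Proof.* Take $q_n=y_n$ whenever $y_n\in\Omega$. This settles the first alternative.

For the second, put $A_k=\{a:\|a\|\le k,\ F(a)\le k\}$. This set is convex and weakly compact. Hence the sets $E_k=A_k-\Omega\subset Y$ are closed and convex. They increase with $k$ and contain $0$ for large $k$, so $Y=\bigcup_{k\in\mathbb N}k\,(E_k\cap(-E_k))$. By Baire's theorem, one of the symmetric convex sets $E_k\cap(-E_k)$ contains a closed ball of $Y$ with center $0$ and radius $\sigma>0$.

If $t_n=\|y_n-P_\Omega y_n\|>0$, write $\sigma(P_\Omega y_n-y_n)/t_n=a_n-b_n$ with $a_n\in A_k$ and $b_n\in\Omega$. Set

$$q_n=\frac{\sigma y_n+t_na_n}{\sigma+t_n}=\frac{\sigma P_\Omega y_n+t_nb_n}{\sigma+t_n}\in\Omega.$$

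Convexity gives the bound on $F(q_n)$, and $\|q_n-y_n\|\le t_n\|a_n-y_n\|/\sigma\to0$. □

## 3. Main Results

In this section, $\Gamma=S\cap\Omega$ is nonempty and $F_*=\min F$. The following is the method of [4], written with $f'$ in place of $\nabla f$.

**Algorithm 3.1.**

**Initialization:** Choose $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, and sequences $\theta_n\ge0$, $\rho_n>0$. For $n\ge1$, perform the following steps.

**Step 1.** $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** $y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_nf'(w_n))$ and

$$z_n=(1-\rho_n)w_n+\rho_n\big(y_n-\lambda_n(f'(y_n)-f'(w_n))\big).$$

**Step 3.** $x_{n+1}=P_\Omega(z_n)$.

**Step 4.** If $f'(y_n)=f'(w_n)$, put $\lambda_{n+1}=\lambda_n$. Otherwise, put

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|y_n-w_n\|}{\|f'(y_n)-f'(w_n)\|}\Big\}.$$

We assume that the parameters satisfy one of two conditions.

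**(P1)** $\sum|\theta_{n+1}-\theta_n|<\infty$, $\theta=\lim\theta_n<1$, and

$$0<\liminf\rho_n\le\limsup\rho_n<\frac{2\psi(\theta)}{1+\mu^2},\qquad\psi(\theta)=\begin{cases}\dfrac{(1-\theta)^2}{2\theta^2-\theta+1}&\text{if }\Omega=H,\\[3mm]\dfrac{1-3\theta}{(1-\theta)^2}&\text{otherwise.}\end{cases}$$

**(P2)** $\Omega=H$, $\limsup\theta_n<1$, $\rho_n\equiv\rho$, and

$$b^2+2b\rho\sqrt{1+\mu^2}<1,\qquad\text{where }b=|1-\rho|+\rho\mu.$$

The last inequality holds for $\rho=1$ and $\mu\le0.39$. For each $\rho\in(0,4/3)$, it holds when $\mu$ is small enough.

For the convergence theorems, we also assume one of the following.

**(Q1)** $H$ is finite-dimensional.

**(Q2)** $\Omega$ is compatible with $g$.

**(Q3)** $f'$ is Lipschitz continuous on bounded sets.

We use the notation

$$d_n=w_n-y_n,\qquad e_n=\lambda_n(f'(w_n)-f'(y_n)),\qquad v_n=d_n-e_n,$$

$$\delta_n=\|x_n-x_{n-1}\|,\qquad\tau_n=\rho_n\lambda_n,\qquad G_n=F(y_n)-F_*.$$

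Let $r_n=\|e_n\|/\|d_n\|$, with $r_n=0$ if $d_n=0$. The algorithm and Lemma 2.1 give

$$z_n=w_n-\rho_nv_n,\qquad v_n\in\lambda_n\partial F(y_n),\qquad\langle d_n,e_n\rangle\ge0,\qquad\lambda_{n+1}=\frac{\lambda_n}{\max\{1,r_n/\mu\}}.\tag{3.1}$$

This is the view of Tseng's step as an inexact proximal step, due to Solodov and Svaiter [15].

For $p\in S$, choose $\xi_p\in\partial f(p)$ with $-\xi_p\in\partial g(p)$. Then $p=\operatorname{prox}_{\lambda_ng}(p-\lambda_n\xi_p)$, and so

$$\|y_n-p\|\le\|w_n-p\|+\lambda_n\|f'(w_n)-\xi_p\|.\tag{3.2}$$

Fix $\nu\in(\mu,1)$ such that the assumed condition (P1) or (P2) still holds with $\nu$ in place of $\mu$. Define

$$J=\{n:r_n>\nu\},\qquad\varepsilon_n=\begin{cases}\rho_n\|e_n\|^2,&n\in J,\\0,&n\notin J.\end{cases}$$

Without Lipschitz continuity, $J$ may be infinite. However, $\lambda_{n+1}\le(\mu/\nu)\lambda_n$ for $n\in J$, so

$$\sum_{n\in J}\lambda_n<\infty.\tag{3.3}$$

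There are $\bar\theta<1$, $\underline\rho>0$, $\gamma>0$ and $N\ge2$ such that

$$\theta_n\le\bar\theta,\qquad\underline\rho\le\rho_n\le\frac2{(1+\nu^2)(1+\gamma)}\qquad(n\ge N).\tag{3.4}$$

Under (P1), this follows from $\psi(\theta)\le1$, and we choose $\gamma$ so that also $1/(1+\gamma)<\psi(\theta)$. Under (P2), it follows from $|1-\rho|+\rho\nu<1$, which gives $\rho(1+\nu)<2$.

Below, $C$ denotes positive constants independent of the iteration indices.

**Lemma 3.1.** *For $q\in\Omega\cap\operatorname{dom}g$ and $n\ge N$,*

$$\|x_{n+1}-q\|^2\le\|w_n-q\|^2-\gamma\|z_n-w_n\|^2-\|x_{n+1}-z_n\|^2-2\tau_n(F(y_n)-F(q))+2\varepsilon_n.\tag{3.5}$$

*Consequently, with $a_n=\|x_n-q\|^2$ and $\zeta_n=2\delta_n^2+2\varepsilon_n$,*

$$a_{n+1}-a_n\le\theta_n(a_n-a_{n-1})+\zeta_n+2\tau_n(F(q)-F_*)-2\tau_nG_n-\gamma\rho_n^2\|v_n\|^2.\tag{3.6}$$

*Proof.* Expanding $v_n=d_n-e_n$ gives

$$(1+\nu^2)\langle v_n,d_n\rangle-\|v_n\|^2=\nu^2\|d_n\|^2-\|e_n\|^2+(1-\nu^2)\langle d_n,e_n\rangle.$$

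The right side is nonnegative for $n\notin J$, and it is always at least $-\|e_n\|^2$. Hence, by (3.4),

$$2\rho_n\langle v_n,d_n\rangle\ge(1+\gamma)\rho_n^2\|v_n\|^2-2\varepsilon_n.$$

By (3.1), $\langle v_n,y_n-q\rangle\ge\lambda_n(F(y_n)-F(q))$. Insert both estimates into

$$\|z_n-q\|^2=\|w_n-q\|^2-2\rho_n\langle v_n,d_n\rangle-2\rho_n\langle v_n,y_n-q\rangle+\rho_n^2\|v_n\|^2$$

and apply Lemma 2.1(1). This proves (3.5). Now (3.6) follows from the identity

$$\|w_n-q\|^2=(1+\theta_n)a_n-\theta_na_{n-1}+\theta_n(1+\theta_n)\delta_n^2.\tag{3.7}$$

□

The next lemma provides an energy for each parameter condition. The first follows [2, 14]. The second uses objective values at the proximal points, as Boţ and Csetnek [16] do for Lipschitz gradients.

**Lemma 3.2.** *Fix $p\in\Gamma$. After increasing $N$, there are numbers $V_n\ge1$, a summable sequence $\chi_n\ge0$ and a constant $c_0>0$ such that, for $n\ge N$,*

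$$\|x_n-p\|^2+\delta_n^2\le CV_n,\qquad V_{n+1}\le(1+\chi_n)V_n-c_0\delta_n^2+C\varepsilon_n.\tag{3.8}$$

*Proof.* Put $a_n=\|x_n-p\|^2$ and $D_n=x_n-x_{n-1}$.

*Condition (P1).* Let $\eta=\gamma$ if $\Omega=H$, and $\eta=\gamma/(1+\gamma)$ otherwise. In both cases,

$$\gamma\|z_n-w_n\|^2+\|x_{n+1}-z_n\|^2\ge\eta\|D_{n+1}-\theta_nD_n\|^2\ge\eta(1-\theta_n)(\delta_{n+1}^2-\theta_n\delta_n^2).\tag{3.9}$$

The inequality $1/(1+\gamma)<\psi(\theta)$ is equivalent to $\eta(1-\theta)^2>\theta(1+\theta)$. We can therefore choose $\beta$ with

$$\theta(1+\theta)+\eta\theta(1-\theta)<\beta<\eta(1-\theta).$$

These inequalities imply $\beta(1-\theta)>\theta(1+\theta)\ge\theta$. Define $V_n=1+a_n-\theta_na_{n-1}+\beta\delta_n^2$. Then

$$V_n-1=(1-\theta_n)\|x_n-p\|^2+2\theta_n\langle x_n-p,D_n\rangle+(\beta-\theta_n)\|D_n\|^2.$$

The matrix of this quadratic form tends to a matrix with first entry $1-\theta>0$ and determinant $\beta(1-\theta)-\theta>0$. So the form is uniformly positive definite for large $n$. This gives $V_n\ge1$ and the first part of (3.8).

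By (3.5), (3.7) and (3.9),

$$\begin{aligned}V_{n+1}-V_n\le{}&|\theta_{n+1}-\theta_n|a_n+\big(\theta_n(1+\theta_n)+\eta\theta_n(1-\theta_n)-\beta\big)\delta_n^2\\&+\big(\beta-\eta(1-\theta_n)\big)\delta_{n+1}^2+2\varepsilon_n.\end{aligned}$$

The coefficients of $\delta_n^2$ and $\delta_{n+1}^2$ have negative limits. The second part of (3.8) follows with $\chi_n=C|\theta_{n+1}-\theta_n|$.

*Condition (P2).* Here $x_{n+1}=z_n$. Put

$$u_n=y_n-x_{n+1}=\rho v_n-d_n=(\rho-1)d_n-\rho e_n.$$

Since $y_n-y_{n-1}=\theta_nD_n-d_n-u_{n-1}$, the subgradient inequality gives

$$\lambda_n(G_n-G_{n-1})\le\langle v_n,\theta_nD_n-d_n-u_{n-1}\rangle.$$

Multiply by $2\rho$ and add the expansion of $\delta_{n+1}^2=\|\theta_nD_n-\rho v_n\|^2$. We obtain

$$2\rho\lambda_n(G_n-G_{n-1})+\delta_{n+1}^2-\theta_n^2\delta_n^2\le\|u_n\|^2-\|d_n\|^2-2\rho\langle v_n,u_{n-1}\rangle.$$

Set $b_1=|1-\rho|+\rho\nu$, $b_2=\rho\sqrt{1+\nu^2}$, $\kappa=b_2/b_1$, and

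$$W_n=2\rho\lambda_nG_{n-1}+\delta_n^2+\kappa\|u_{n-1}\|^2.$$

Young's inequality and $\lambda_{n+1}\le\lambda_n$ yield

$$W_{n+1}-W_n\le-(1-\bar\theta^2)\delta_n^2+\Big((1+\kappa)\|u_n\|^2+\frac{\rho^2}\kappa\|v_n\|^2-\|d_n\|^2\Big).$$

If $n\notin J$, then $\|u_n\|\le b_1\|d_n\|$ and, by (3.1), $\rho\|v_n\|\le b_2\|d_n\|$. The last bracket is then at most $(b_1^2+2b_1b_2-1)\|d_n\|^2\le0$. If $n\in J$, then $\|d_n\|\le\|e_n\|/\nu$, and the bracket is at most $C\varepsilon_n$.

Finally, put $\pi_n=[a_n-a_{n-1}]_+$ and $U_n=(1-\bar\theta)a_n+\bar\theta\pi_n$. By (3.6),

$$U_{n+1}-U_n\le\pi_{n+1}-\bar\theta\pi_n\le2\delta_n^2+2\varepsilon_n.$$

Thus $V_n=1+U_n+3W_n/(1-\bar\theta^2)$ satisfies (3.8) with $\chi_n=0$ and $c_0=1$. □

At an index in $J$, the energy may increase, but the stepsize must decrease. The growth threshold comes from comparing these two effects.

**Lemma 3.3.** *If $(G_K)$ holds with $K<\sqrt{8\ln(1/\mu)}$, then $\sum\varepsilon_n<\infty$.*

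*Proof.* Choose $\hat r\in(\nu,1)$ so that $c=\ln(\hat r/\mu)$ satisfies $K^2<8c$. Choose $\alpha\in(1,2)$ with $\alpha\ge K^2/(4c)$. For $n\ge N$, put

$$s_n=\tfrac12\ln V_n,\qquad\ell_n=1+\ln(\lambda_1/\lambda_n),\qquad h_n=\ell_{n+1}-\ell_n,\qquad\Phi_n=K\sqrt{s_n}-\ell_n.$$

Then $h_n\ge0$. For $n\in J$, we have $r_n=\mu\exp(h_n)$ and $h_n>\ln(\nu/\mu)$.

By $(G_K)$ and the subadditivity of the square root, for every $A>0$ there is $C_A$ such that

$$\|x\|\le A\sqrt{V_n}\quad\Longrightarrow\quad\lambda_n\|f'(x)\|\le C_A\sqrt{V_n}\exp(\Phi_n).\tag{3.10}$$

By (3.8), this applies to $w_n$. Hence (3.2) gives

$$\|y_n\|+\|d_n\|\le C\sqrt{V_n}\exp([\Phi_n]_+).\tag{3.11}$$

We claim that, for some $C_1>0$,

$$s_{n+1}\le s_n+\chi_n+h_n\Big(C_1+\frac{[\Phi_n]_+}c\Big).\tag{3.12}$$

If $r_n\le\nu$, then $\varepsilon_n=0$, and the claim follows from (3.8).

If $\nu<r_n\le\hat r$, we use $\langle v_n,y_n-p\rangle\ge0$ to get

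$$(1-\hat r)\|d_n\|^2\le\langle v_n,d_n\rangle\le\langle v_n,w_n-p\rangle\le2\|d_n\|\,\|w_n-p\|.$$

Thus $\|e_n\|\le\|d_n\|\le C\sqrt{V_n}$, and (3.8) gives $s_{n+1}\le s_n+C$. The claim follows because $h_n>\ln(\nu/\mu)$.

If $r_n>\hat r$, then (3.11) gives $\|e_n\|=r_n\|d_n\|\le C\sqrt{V_n}\exp(h_n+[\Phi_n]_+)$. By (3.8), $s_{n+1}\le s_n+C+h_n+[\Phi_n]_+$. The claim follows because $h_n>c$.

By the arithmetic-geometric mean inequality, $[\Phi_n]_+\le K^2s_n/(4\ell_n)$. Put $\sigma_n=s_n+C_1\ell_n/(\alpha-1)$. Then (3.12) and Bernoulli's inequality give

$$\sigma_{n+1}\le\Big(1+\frac{\alpha h_n}{\ell_n}\Big)\sigma_n+\chi_n\le\Big(\frac{\ell_{n+1}}{\ell_n}\Big)^\alpha\sigma_n+\chi_n.$$

Since $\ell_n\ge1$ and $\sum\chi_n<\infty$, the sequence $\sigma_n/\ell_n^\alpha$ is bounded. As $\alpha<2$, it follows that

$$\Phi_n\le C\ell_n^{\alpha/2}-\ell_n\le C-\ell_n/2.$$

Now (3.11) gives $\|y_n\|\le C\sqrt{V_n}$. Applying (3.10) to both $w_n$ and $y_n$, we obtain $\|e_n\|^2\le C\lambda_nV_n$. Therefore

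$$V_{n+1}\le\big(1+\chi_n+C\lambda_n\mathbf 1_J(n)\big)V_n.$$

By (3.3), $\{V_n\}$ is bounded, and $\sum_{n\ge N}\varepsilon_n\le C\sum_{n\in J}\lambda_n<\infty$. □

**Theorem 3.1.** *Let $f$ be convex and continuous, and let $S\cap\Omega\ne\emptyset$. Assume (P1) or (P2), one of (Q1)–(Q3), and $(G_K)$ with $K<\sqrt{8\ln(1/\mu)}$. Then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point $\bar x\in\Omega$, and the following statements hold.*

*(i) If $\sum\lambda_n=\infty$, then $\bar x\in S$.*

*(ii) If $\sum\lambda_n<\infty$, then $x_n\to\bar x$ strongly, and there is $u\in\partial F(\bar x)$ with $\|u\|\le\omega(\bar x)/\mu$.*

*In particular, $\bar x\in S\cap\Omega$ whenever $f$ is Fréchet differentiable at $\bar x$.*

*Proof.* By Lemma 3.3, $\sum\varepsilon_n<\infty$. This is our only use of $(G_K)$.

Let $I=\{n\ge N:\rho_n>0\}$. Here $I$ contains every $n\ge N$. For later use, we rely only on two facts: $\rho_n\ge\underline\rho$ on $I$, and every $n\ge N$ outside $I$ belongs to $J$.

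By (3.8), $\{V_n\}$ is bounded and $\sum\delta_n^2<\infty$. Hence $\{x_n\}$ is bounded, $\|w_n-x_n\|\to0$, and $\sum\zeta_n<\infty$. Applying Lemma 2.3 to (3.6) with $q\in\Gamma$, we find that

$$\lim\|x_n-q\|\text{ exists for all }q\in\Gamma,\qquad\sum\tau_nG_n<\infty,\qquad\rho_nv_n\to0.\tag{3.13}$$

For $n\notin J$, we have $(1-\nu)\|d_n\|\le\|v_n\|$. For $n\in I\cap J$, we have $\nu^2\underline\rho\|d_n\|^2\le\varepsilon_n$. Consequently,

$$\|x_n-y_n\|\to0\quad\text{as }n\to\infty\text{ in }I.\tag{3.14}$$

Under (Q2), we need one more estimate, which takes the place of uniform continuity. Suppose that $I$ is infinite. Lemma 2.4 gives $q_m\in\Omega$, for $m\in I$, with $\|q_m-x_m\|\to0$ and $F(q_m)-F_*\le C(1+G_m)$. Apply Lemma 2.3 to (3.6) with $q=q_m$. For $n\ge m$, we get

$$(1-\bar\theta)\|x_n-q_m\|^2\le2\|x_m-q_m\|^2+\sum_{k\ge m}\zeta_k+C(1+G_m)\sum_{k=m}^{n-1}\tau_k.$$

Thus there are numbers $o_m\to0$ such that

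$$\|x_n-x_m\|^2\le o_m+C(1+G_m)\sum_{k=m}^{n-1}\tau_k\qquad(m\in I,\ n\ge m).\tag{3.15}$$

**Case 1: $\inf\lambda_n>0$.** By (3.3), $J$ is finite, and (3.13) gives $G_n\to0$. By (3.14) and weak lower semicontinuity, every weak cluster point of $\{x_n\}$ lies in $S$. It also lies in $\Omega$, so Lemma 2.2 applies.

Condition (Q3) always leads to this case. Indeed, $\{w_n\}$ is bounded, and then so is $\{y_n\}$ by (3.2). If $L>0$ is a Lipschitz constant of $f'$ on a ball containing both sequences, then $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. In the remaining cases we may therefore assume (Q1) or (Q2).

**Case 2: $\lambda_n\to0$ and $\sum\lambda_n=\infty$.** For $t>0$, let $I_t=\{n\in I:G_n\le t\}$. By (3.3) and (3.13),

$$\sum_{n\notin I_t}\lambda_n<\infty.$$

Hence each $I_t$ is infinite.

Under (Q1), choose a subsequence in $I$ along which $G_n\to0$ and $x_n\to\bar x$. Then $\bar x\in\Gamma$ by (3.14), and the whole sequence converges by (3.13).

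Under (Q2), we compare each index with the last one at which the objective value was small. A similar device is used for subgradient methods in [17]. For large $n$, let $m=m(n)$ be the largest element of $I_t$ not exceeding $n$. Then $m\to\infty$ and

$$\sum_{k=m}^{n-1}\tau_k\le2\lambda_m+2\sum_{k>m,\ k\notin I_t}\lambda_k\to0.$$

By (3.14) and (3.15), $\|x_n-y_{m(n)}\|\to0$. So every weak cluster point $x$ of $\{x_n\}$ satisfies $F(x)\le F_*+t$. Since $t$ is arbitrary, $x\in\Gamma$, and Lemma 2.2 completes the proof of (i).

**Case 3: $\sum\lambda_n<\infty$.** The set $J_0=\{n:r_n>\mu\}$ of indices at which the stepsize decreases is infinite.

We first show that if $x_n\to\bar x$ along an infinite subset of $J_0$, then

$$\text{there is }u\in\partial F(\bar x)\text{ with }\|u\|\le\omega(\bar x)/\mu.\tag{3.16}$$

All limits in this argument are taken along that subset. We have $w_n\to\bar x$, so $\{f'(w_n)\}$ is bounded. Since $\lambda_n\to0$, Lemma 2.1(2) shows that $\{y_n\}$ converges strongly. Thus $\{f'(y_n)\}$ is bounded as well. On $J_0$,

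$$\frac{\|d_n\|}{\lambda_n}\le\frac{\|f'(w_n)-f'(y_n)\|}\mu.$$

It follows first that $d_n\to0$ and $y_n\to\bar x$, and then that $\limsup\|d_n\|/\lambda_n\le\omega(\bar x)/\mu$.

Pass to a subsequence with $d_n/\lambda_n\rightharpoonup u$ and $f'(w_n)\rightharpoonup\xi$. Since $d_n/\lambda_n-f'(w_n)\in\partial g(y_n)$, Lemma 2.1(3) gives $\xi\in\partial f(\bar x)$ and $u-\xi\in\partial g(\bar x)$. This proves (3.16).

It remains to prove strong convergence.

Under (Q1), take a cluster point $\bar x$ along $J_0$. By (3.16), $\bar x\in\Omega\cap\operatorname{dom}g$. Since $\sum\tau_n<\infty$, Lemma 2.3 applies to (3.6) with $q=\bar x$. So $\lim\|x_n-\bar x\|$ exists, and it must be zero.

Under (Q2), suppose that $I$ is infinite, and put $T_m=\sum_{k\ge m}\tau_k>0$. Every tail of the series $\sum\tau_m/T_m$ is at least $1$, so this series diverges. Since $\sum\tau_mG_m<\infty$, we conclude that $\liminf_{m\in I}G_mT_m=0$. As $T_m\to0$, estimate (3.15) yields

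$$\liminf_{m\in I}\ \sup_{n\ge m}\|x_n-x_m\|=0.$$

Thus $\{x_n\}$ is a Cauchy sequence. If $I$ is finite, then eventually $x_{n+1}=P_\Omega w_n$ and $\delta_{n+1}\le\bar\theta\delta_n$, with the same conclusion.

This proves (ii). The last assertion follows from Lemma 2.1(4). □

**Remark 3.1.** The assumptions (1.3) imply $(G_0)$, (Q3), and (P1) with $\theta=0$. Hence Theorem 3.1 contains [4, Theorem 3.1] for every $\Omega$ that meets $S$. It also raises the upper bound on the relaxation from $1$ to $2/(1+\mu^2)$.

The case without projection and relaxation is worth stating separately.

**Corollary 3.1.** *Let $f$ be convex and Fréchet differentiable, let $S\ne\emptyset$, and let $0<\mu\le0.39$. Assume $(G_K)$ with $K<\sqrt{8\ln(1/\mu)}$. If $\Omega=H$, $\rho_n\equiv1$ and $\limsup\theta_n<1$, then the iterates of Algorithm 3.1 converge weakly to a point of $S$.*

*Proof.* Conditions (P2) and (Q2) hold. □

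There are two ways to dispense with the growth condition. The second modifies the algorithm. It resembles backtracking, but each iteration still uses one proximal step and two evaluations of $f'$.

**Theorem 3.2.** *Let $f$ be convex and continuous, let $S\cap\Omega\ne\emptyset$, and assume one of (Q1)–(Q3). The conclusions of Theorem 3.1 hold without $(G_K)$ in each of the following situations.*

*(a) (P1) or (P2) holds, $\Omega$ is bounded, and $f'$ is bounded on bounded sets.*

*(b) (P1) holds with some $\nu\in(\mu,1)$ in place of $\mu$, and Step 2 is modified by setting $z_n=w_n$ whenever $\lambda_n\|f'(w_n)-f'(y_n)\|>\nu\|w_n-y_n\|$.*

*Proof.* (a) The sequence $\{w_n\}$ is bounded, and so is $\{y_n\}$ by (3.2). Hence $\|e_n\|\le C\lambda_n$, and $\sum\varepsilon_n<\infty$ by (3.3).

(b) The modification replaces $\rho_n$ by $0$ for $n\in J$, so $\varepsilon_n=0$ for all $n$. Lemma 3.1 and the (P1) part of Lemma 3.2 remain valid, because they do not use the positive lower bound on $\rho_n$.

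In both situations, the proof of Theorem 3.1 applies as written. □

## 4. Examples and an Application to Image Inpainting

We first show that the bound on $K$ is exact.

**Theorem 4.1.** *Let $\mu\in(0,1)$, $\lambda_1>0$, $0\le\theta_n\le\Theta<\infty$ and $0<\underline\rho\le\rho_n\le\bar\rho<\infty$ be given. Put $K=\sqrt{8\ln(1/\mu)}$, $H=\Omega=\mathbb R$ and $g=0$. There is a strictly convex differentiable function $f$ with minimizer $0$, whose derivative is Lipschitz on bounded sets and satisfies $(G_K)$, such that Algorithm 3.1 gives $x_n\to+\infty$ for some $x_0=x_1$.*

*Proof.* We prescribe the iterates and then interpolate $f'$.

Put $c=\ln(1/\mu)$ and $\phi(t)=\frac c2t^2(1+1/\ln t)^2$ for $t\ge3$. Then

$$K\sqrt{\phi(t)}=2ct\Big(1+\frac1{\ln t}\Big),\qquad\phi'(t)=ct\Big(1+\frac2{\ln t}-\frac1{\ln^3t}\Big).$$

Thus $\phi'(t)\to\infty$, the functions $\phi''$ and $(\sqrt\phi)'$ are bounded, and

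$$K\sqrt{\phi(t)}-\phi'(t)-ct=\frac{ct}{\ln^3t}\ge2\ln t-C.\tag{4.1}$$

Let $Q=\max\{2(1+\Theta),\,4\bar\rho(1+\Theta),\,4\bar\rho/\underline\rho\}$. Define $x_n=\exp\phi(n+m)$ for $n\ge1$, where $m\ge2$ is so large that $x_{n+1}\ge Qx_n$ for all $n\ge1$. Put $x_0=x_1$ and $\Lambda_n=\exp(K\sqrt{\ln x_n})$. By (4.1) and the two derivative bounds,

$$n^2\mu^{-n}\frac{x_{n+1}}{x_n}\le C\Lambda_n,\qquad\Lambda_{n+1}\le C\Lambda_n.\tag{4.2}$$

Next, define

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\quad\lambda_n=\frac{\lambda_1\mu^{n-1}}n,\quad B_n=\frac{x_{n+1}-w_n}{\rho_n\lambda_n},\quad y_n=w_n-n\lambda_nB_n.$$

The choice of $Q$ gives $x_n\le w_n\le(1+\Theta)x_n\le x_{n+1}/2$ and

$$2w_n\le\frac{x_{n+1}}{2\bar\rho}\le\lambda_nB_n\le\frac{x_{n+1}}{\underline\rho},\qquad\lambda_{n+1}B_{n+1}\ge2\lambda_nB_n.$$

In particular, $x_n\le\frac12n\lambda_nB_n\le-y_n\le n\lambda_nB_n$. Hence $w_n$, $-y_n$ and $B_n$ are positive and increase strictly to infinity.

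Let $f'$ be the continuous function that is affine between consecutive nodes and has the values

$$f'(y_n)=-B_n,\qquad f'(0)=0,\qquad f'(w_n)=nB_n.$$

It is strictly increasing and Lipschitz on bounded sets. Let $f$ be a primitive of $f'$. By construction,

$$y_n=w_n-\lambda_nf'(w_n),\qquad x_{n+1}=w_n-\rho_n\lambda_nf'(y_n),\qquad\frac{\mu|w_n-y_n|}{|f'(w_n)-f'(y_n)|}=\frac{\mu n\lambda_n}{n+1}=\lambda_{n+1}.$$

So these are the sequences generated by Algorithm 3.1.

It remains to check the growth. By (4.2),

$$\frac{f'(w_n)}{w_n}\le\frac{nx_{n+1}}{\underline\rho\lambda_nx_n}\le C\Lambda_n,\qquad\frac{f'(y_n)}{y_n}\le\frac2{n\lambda_n}\le C\Lambda_n.$$

On each of the intervals $[w_n,w_{n+1}]$ and $[y_{n+1},y_n]$, the positive function $f'(x)/x$ is monotone and $|x|\ge x_n$. On these intervals, therefore,

$$\frac{f'(x)}x\le C\Lambda_{n+1}\le C\exp\big(K\sqrt{\ln|x|}\big).$$

Since $f'$ is bounded on $[y_1,w_1]$, condition $(G_K)$ follows. □

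In particular, no bound $\|\nabla f(x)\|\le M(1+\|x\|)^{1+\epsilon}$ with $\epsilon>0$ guarantees convergence, even for locally Lipschitz gradients.

The next example shows that the last assertion of Theorem 3.1 fails under Gâteaux differentiability, even when the gradient is bounded.

**Example 4.1.** Let $H$ have an orthonormal basis $\mathbf u_0,\mathbf u_1,\dots$. For $k\ge1$, put

$$t_k=2^{-k},\qquad\mathbf a_k=t_k\mathbf u_0+\Big(\frac{1+2t_k}3-t_k^2\Big)^{1/2}\mathbf u_k.$$

Then $\|\mathbf a_k\|\le1$, $\|\mathbf u_0+\mathbf a_k\|=2\|\mathbf a_k\|$, and $\langle\mathbf a_k,\mathbf a_n\rangle>0$ for all $k,n$. Let $\Sigma=\{s\in\ell^2:s_k\ge0,\ \sum s_k\le1\}$, and define

$$\varphi(x)=\max_{s\in\Sigma}\sum_{k\ge1}\Big(s_k\langle\mathbf a_k,x\rangle-\frac{t_k^2s_k}2-\frac{t_k^2s_k^2}{16}\Big)\ge0.$$

The map $x\mapsto(\langle\mathbf a_k,x\rangle)_k$ is bounded and linear into $\ell^2$. The set $\Sigma$ is convex and weakly compact, and the maximized function is continuous and strictly concave in $s$. So there is a unique maximizer $s(x)$. The subdifferential formula for conjugate functions and the chain rule give $\partial\varphi(x)=\{\sum s_k(x)\mathbf a_k\}$. Hence $\varphi$ is convex, $1$-Lipschitz and Gâteaux differentiable.

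If $\langle\mathbf a_k,x\rangle\le0$ for all $k$, then $s(x)=0$, so $\varphi(x)=0$ and $\nabla\varphi(x)=0$.

If $x=t_n\mathbf u_0$, then $s(x)$ is the $n$th unit vector. Indeed, at that vector the $n$th partial derivative of the maximized function is $3t_n^2/8>0$. For $k\ne n$, the $k$th partial derivative is

$$\frac{t_n^2}2-\frac{(t_k-t_n)^2}2\le\frac{3t_n^2}8.$$

Thus $\nabla\varphi(t_n\mathbf u_0)=\mathbf a_n$.

Let $h'(t)=\max\{-1,\min\{1,t+2\}\}$, and put $f(x)=h(\langle x,\mathbf u_0\rangle)+\varphi(x)$. Then $f$ is convex, $\|\nabla f\|\le2$, and $-2\mathbf u_0$ minimizes $f$. Take

$$g=0,\quad\Omega=H,\quad\theta_n=0,\quad\rho_n=\tfrac12,\quad\mu=\tfrac14,\quad\lambda_1=\tfrac12,\quad x_0=x_1=\tfrac12\mathbf u_0.$$

Conditions (P1), (Q2) and $(G_0)$ hold. If $x_n=t_n\mathbf u_0$ and $\lambda_n=t_n$, then

$$\nabla f(x_n)=\mathbf u_0+\mathbf a_n,\qquad y_n=-t_n\mathbf a_n,\qquad\nabla f(y_n)=\mathbf u_0.$$

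It follows that $x_{n+1}=t_{n+1}\mathbf u_0$ and $\lambda_{n+1}=t_{n+1}$. Hence $x_n\to0$, although $\nabla f(0)=\mathbf u_0\ne0$.

Theorem 3.1 also covers differentiable functions that violate the uniform continuity assumptions of [5, 6].

**Example 4.2.** On $\ell^2$, with unit vectors $\mathbf u_k$, let

$$f(x)=\sum_{k\ge1}\int_0^{|\langle x,\mathbf u_k\rangle|}\min\{1,k[t-1]_+\}\,dt.$$

Near each point only finitely many terms are nonzero, so this convex function is Fréchet differentiable. Moreover, $\|\nabla f(x)\|\le\|x\|$, so $(G_0)$ holds. However, $\nabla f(\mathbf u_k)=0$ and $\nabla f((1+1/k)\mathbf u_k)=\mathbf u_k$. Thus $\nabla f$ is not uniformly continuous on the closed ball of radius $2$.

**Example 4.3** (Image inpainting). Let $X^0$ be an image whose entries are known on an index set $O$. For $p>1$ and $\sigma>0$, consider

$$\min_X\ \frac1p\sum_{(i,j)\in O}|X_{ij}-X^0_{ij}|^p+\sigma\|X\|_*,$$

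where $\|\cdot\|_*$ is the nuclear norm. Let $f$ be the first term and $g$ the second. The objective is coercive, so $S\ne\emptyset$, and (Q1) holds. The case $p=2$ is the model of [4].

For $1<p<2$, the gradient is not locally Lipschitz, but $(G_0)$ holds. By Theorem 3.1, Algorithm 3.1 with $\Omega=H$ converges to a minimizer under (P1) or (P2).

For $p>2$, every minimizer satisfies $\|X\|_F\le\|X\|_*\le f(0)/\sigma$. Take $\Omega$ to be the closed Frobenius ball of this radius centered at $0$. Theorem 3.2(a) then gives convergence to a minimizer under (P1).

## 5. Conclusion

We have shown that the method of [4] needs neither Lipschitz nor uniform continuity of the gradient. Suppose that $S\cap\Omega\ne\emptyset$, that (P1) or (P2) holds, and that one of (Q1)–(Q3) holds. Then the growth condition $(G_K)$ with $K<\sqrt{8\ln(1/\mu)}$ gives weak convergence, and Fréchet differentiability at the limit makes that limit a minimizer. The growth constant cannot be improved, and Fréchet differentiability cannot be replaced by Gâteaux differentiability. We do not know whether the compatibility of $\Omega$ can be dropped in infinite dimensions, or whether (P2) extends to $\Omega\ne H$.
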